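# Dimension-independent error bounds for the Gauss–Newton likelihood-informed subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-independent likelihood-informed (DILI) samplers split the parameter space by thresholding the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of the posterior-averaged Gauss–Newton Hessian. For nonlinear forward models this rule has remained a heuristic, since the available error bounds use other matrices. We ask what these eigenvalues guarantee, and give three answers. First, at every noise level and with high probability over the data, the squared total variation error of the rank-$r$ subspace is at most of order $(r+1)\sum_{j>r}\rho_j$. Second, the factor $r$ cannot be reduced. Third, it essentially disappears at most noise levels. After averaging the noise precision over a factor of two, the expected Kullback–Leibler error at threshold $\tau$ is bounded by the expectation of $\tau\sum_j\log(1+\rho_j/\tau)$, up to the squared logarithm of the rank of the local Hessian. For polynomially decaying spectra this gives the linear-Gaussian rate, up to logarithms. The bounds also control the rejection probability of the DILI update on the complementary subspace. They require only a square-integrable continuous Jacobian, and their constants depend on neither the parameter dimension nor the number of observations.

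*Keywords:* likelihood-informed subspace, Gauss–Newton Hessian, Bayesian inverse problems, Markov chain Monte Carlo, stochastic localization

## 1. Introduction

In high-dimensional inverse problems, the data often change the prior along comparatively few directions. Algorithms that identify these directions can concentrate their effort there and use the prior elsewhere. A widely used choice is the global *likelihood-informed subspace* (LIS), spanned by the leading eigenvectors of the posterior expectation $S$ of the prior-preconditioned Gauss–Newton Hessian. Here we determine how well the spectrum of $S$ controls what this subspace leaves out.

The global LIS was introduced by Cui, Martin, Marzouk, Solonen and Spantini [2]. Cui, Law and Marzouk [1] built the DILI samplers on it. They retain the eigenvalues above a fixed threshold, and update the complement with a proposal that preserves the prior. For linear-Gaussian problems, this eigendecomposition yields optimal approximations [3, 4]. For nonlinear problems its support has been mainly numerical, and Zahm, Cui, Law, Spantini and Marzouk [5] describe it as a heuristic.

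A second line of work obtains error bounds by changing the matrix. The bounds of [5] use the posterior second moment $H$ of the log-likelihood gradient. They have been extended to other approximations and to sampling algorithms [6], and sharpened [7]. Cui and Zahm [8] keep the Gauss–Newton Hessian but average it over the *prior*, and bound the error in expectation over the data; see also [9]. Their subspace is fixed before the data are observed.

Neither approach covers the matrix used in [1]. The matrices $S$ and $H$ have the same expectation over the data, which is enough for a fixed subspace. The global LIS, however, is selected using the noise that also drives the gradient, and the discarded directions can be aligned with that noise. Our question is what this selection costs: *what do the eigenvalues computed by a DILI sampler guarantee about the subspace it selects?* To our knowledge, no bound in terms of these eigenvalues has been given for general nonlinear models.

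We show that the cost is a factor of order $r$, the dimension of the LIS, in the worst case (Theorems 3.1 and 5.1). Our main result is that this worst case requires exceptional noise levels (Theorem 3.3). If the eigenvalues decay like $j^{-p}$ with $p>1$, the worst-case bound on the squared error is $r^{2-p}$, which does not even tend to zero when $p\le2$. At most noise levels we obtain $r^{1-p}\log^2r$. The rate for linear models is $r^{1-p}$.

The main tool is a new self-normalized inequality (Theorem 3.2). It resembles the log-determinant bounds for martingales in [10], but its normalizing matrix is a posterior expectation that depends on the noise being normalized. The proof uses Gaussian integration by parts with a matrix weight, in the spirit of [11], together with stochastic localization [12, 13]. Averaging over a noise level to avoid phase transitions is a familiar device in high-dimensional inference [14]. Our counterexample uses the critical point of the random energy model [15].

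Section 2 fixes the setting and recalls the gradient-based bounds. Section 3 states the new bounds. Section 4 compares them with linear and data-free results, and Section 5 gives the counterexample. Section 6 concludes. Detailed proofs are in the appendices.

## 2. Theoretical background

### 2.1. Bayesian inference framework

We work with an arbitrary finite discretization, in coordinates that whiten the Gaussian prior and noise:
$$
y=F(v)+e,\qquad v\sim\mu_0=\mathcal N(0,I_N),\qquad e\sim\mathcal N(0,I_{N_y}),
\tag{1}
$$
with $v$ and $e$ independent. The data misfit is $\eta(v;y)=\frac12|y-F(v)|^2$, and the posterior is $\mu_y(dv)\propto \exp(-\eta(v;y))\mu_0(dv)$.

Probabilities and expectations refer to the joint law (1), so $\mathbb E[\,\cdot\mid y]$ is the posterior expectation. We write $|\cdot|$ for Euclidean and Frobenius norms, and $^*$ for the transpose. The letters $C,c$ denote positive absolute constants.

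**Assumption 2.1.** The map $F$ is continuously differentiable, and its Jacobian $J$ satisfies $\mathbb E|J(v)|^2<\infty$.

### 2.2. Likelihood-informed subspace

The local Gauss–Newton Hessian (GNH) is $J(v)^*J(v)$, with eigenvalues $\lambda_1(v)\ge\lambda_2(v)\ge\cdots$. The expected GNH is
$$
S(y)=\mathbb E[J^*J\mid y],
$$
with eigenvalues $\rho_1(y)\ge\rho_2(y)\ge\cdots$. The global LIS at threshold $\tau>0$ is the range of the spectral projector $P_\tau$ onto the eigenvalues $\rho_j\ge\tau$. Define
$$
\mathcal T_r(y)=\sum_{j>r}\rho_j,\qquad
\mathcal D_\tau(y)=\sum_j\log\Big(1+\frac{\rho_j}{\tau}\Big),\qquad
\Lambda_n=\mathbb E\sum_{j>n}\lambda_j(v).
$$
We have $\Lambda_n\le\mathbb E\mathcal T_n$, because the sum of the trailing eigenvalues is a concave function of a symmetric matrix. Moreover, $\Lambda_n=0$ when the local GNH has rank at most $n$.

For an orthogonal projector $P$, put $Q=I-P$. We assess $P$ in two ways. The first is the error of the approximation $\tilde\mu_{y,P}$, under which $Pv$ has its posterior law and $Qv$ is independent with its prior law. We write
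$$
\mathrm{TV}(y,P)=\|\mu_y-\tilde\mu_{y,P}\|_{\rm TV},\qquad
\mathrm{KL}(y,P)=D_{\rm KL}(\mu_y\,\|\,\tilde\mu_{y,P}).
$$
The second concerns the complementary update in the Metropolis-within-Gibbs DILI samplers [1]. For a step size $\theta\in(0,\pi/2]$, it proposes
$$
v'=Pv+\cos\theta\,Qv+\sin\theta\,Q\xi,\qquad\xi\sim\mu_0,
\tag{2}
$$
and accepts with probability $\min\{1,\exp(\eta(v;y)-\eta(v';y))\}$. Let $\mathrm{rej}_\theta(y,P)$ be its rejection probability when $v\sim\mu_y$.

### 2.3. Gradient-based bounds

The following estimates are standard.

**Lemma 2.2.** *For every $y$ and $P$, we have $\mathrm{TV}(y,P)\le\mathrm{rej}_{\pi/2}(y,P)$, and*
$$
\mathrm{rej}_\theta(y,P)\le\frac{\theta}{\sqrt{2\pi}}\,\mathbb E\big[|Q\nabla\eta|\mid y\big],\qquad
\mathrm{KL}(y,P)\le\tfrac12\,\mathbb E\big[|Q\nabla\eta|^2\mid y\big].
$$

*Proof.* See Appendix A. ∎

Since $\nabla\eta=-J^*e$, a fixed projector satisfies $\mathbb E|Q\nabla\eta|^2=\mathbb E\operatorname{tr}(QS)$. This gives the data-free bound of [8]. The identity can fail when $Q$ depends on $y$.

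## 3. Error bounds from the expected Gauss–Newton Hessian

We first give a bound that holds at any noise level. We then state the self-normalized inequality and use it to analyze the threshold rule.

### 3.1. A bound at every noise level

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$ over $y$, simultaneously for all $r\ge0$, all orthogonal projectors $P$ of rank $r$, and all $\theta\in(0,\pi/2]$,*
$$
\mathrm{rej}_\theta(y,P)\le\frac{4\theta}{\pi}\sqrt{\big(r+1+\log\epsilon^{-1}\big)\operatorname{tr}(QS(y))}.
$$
*In particular, the projector onto the $r$ leading eigenvectors of $S(y)$ satisfies*
$$
\mathrm{TV}(y,P)^2\le4\big(r+1+\log\epsilon^{-1}\big)\,\mathcal T_r(y).
$$

*Proof.* See Appendix B. ∎

Because the bound is simultaneous, the rank and the subspace may be chosen by any procedure, including the adaptive construction in [1]. If the actual law of the data has density at most $\kappa$ with respect to the law in (1), the statement holds with $\log(\kappa/\epsilon)$ in place of $\log\epsilon^{-1}$.

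### 3.2. A self-normalized inequality

The next result assumes no relation between the signal $F$ and the matrix $X$.

**Theorem 3.2.** *Let $(F,X)$ be a random element of $\mathbb R^{N_y}\times\mathbb R^{N\times N_y}$, with $\mathbb E|X|^2<\infty$ and $\operatorname{rank}X\le n$, where $n\ge1$. Let $B$ be an independent standard Brownian motion in $\mathbb R^{N_y}$, and put*
$$
Y_t=tF+B_t,\qquad\Sigma_t=I+\mathbb E[XX^*\mid Y_t].
$$
*Then*
$$
\int_1^2\mathbb E\big|\Sigma_t^{-1/2}XB_t\big|^2\,dt\le C\log^2(1+n)\;\mathbb E\log\det\Sigma_1 .
$$

*Proof.* See Appendix C. ∎

The idea is that $\Sigma_t$ can align with the noise only if the posterior second moments of $X$ are sensitive to the data. These moments are martingales in $t$, and their sensitivity is the rate of their quadratic variation. Its integral over $t$ is limited by the initial log-determinant.

### 3.3. A bound at most noise levels

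For $t\in[1,2]$, consider (1) with noise covariance $I/t$. We mark the objects of this problem with a superscript $(t)$. Thus $S^{(t)}=t\,\mathbb E^{(t)}[J^*J\mid y]$, and $P_\tau^{(t)}$ projects onto its global LIS. Quantities without a superscript refer to $t=1$, which is an arbitrary reference noise level.

**Theorem 3.3.** *Let Assumption 2.1 hold. For $\tau>0$ and an integer $n\ge1$, put*
$$
\mathcal E=C\log^2(1+n)\,\tau\,\mathbb E\mathcal D_\tau+2\Lambda_n .
$$
*Then*
$$
\int_1^2\mathbb E^{(t)}\,\mathrm{KL}^{(t)}\big(y,P^{(t)}_\tau\big)\,dt\le\mathcal E,\qquad
\int_1^2\mathbb E^{(t)}\,\mathrm{rej}^{(t)}_\theta\big(y,P^{(t)}_\tau\big)^2\,dt\le\frac{\theta^2}{\pi}\,\mathcal E .
$$
*For every $t\in[1,2]$, the expected rank of $P^{(t)}_\tau$ is at most $3\,\mathbb E\mathcal D_\tau$.*

*Proof.* Realize the data at level $t$ as $Y_t/t$, where $Y_t=tF(v)+B_t$. Then $\nabla\eta^{(t)}=-J^*B_t$. Let $\sqrt\tau X$ be the singular value decomposition of $J^*$ truncated to rank $n$. We have $\Sigma_t\preceq I+S^{(t)}/\tau$, and hence
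$$
Q:=I-P^{(t)}_\tau\preceq2(I+S^{(t)}/\tau)^{-1}\preceq2\Sigma_t^{-1}.
$$
It follows that
$$
\tfrac12|Q\nabla\eta^{(t)}|^2\le2\tau|\Sigma_t^{-1/2}XB_t|^2+|(J^*-\sqrt\tau X)B_t|^2 .
$$
The last term has expectation $t\Lambda_n$. Theorem 3.2 and Lemma 2.2 now give both error bounds.

Each retained direction contributes at least $\log(3/2)$ to $\log\det(I+\mathbb E[J^*J\mid Y_t]/\tau)$. The matrix $\mathbb E[J^*J\mid Y_t]$ is a martingale, since $Y_t$ is sufficient for the path up to time $t$. By concavity, the expected log-determinant is at most $\mathbb E\mathcal D_\tau$. This proves the rank bound. ∎

By Markov's inequality, the expected KL error is at most $\mathcal E/\epsilon$ outside a set of noise levels of measure at most $\epsilon$. In the quantity $\tau\mathcal D_\tau$, a discarded direction contributes about $\rho_j$, and a retained direction contributes $\tau\log(1+\rho_j/\tau)$.

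**Corollary 3.4.** *Suppose that $\mathbb E\rho_j\le\kappa j^{-p}$ for all $j$, where $p>1$. For an integer $r\ge1$, choose $\tau=\kappa r^{-p}$. Then the global LIS has expected dimension at most $C_pr$ for every $t\in[1,2]$, and*
$$
\int_1^2\mathbb E^{(t)}\,\mathrm{KL}^{(t)}\big(y,P^{(t)}_\tau\big)\,dt\le C_p\,\kappa\,r^{1-p}\log^2(1+r),
$$
*where $C_p$ depends only on $p$.*

*Proof.* Jensen's inequality gives $\mathbb E\mathcal D_\tau\le r\int_0^\infty\log(1+s^{-p})\,ds$. Apply Theorem 3.3 with $n=r$, using $\Lambda_r\le\mathbb E\mathcal T_r\le\kappa r^{1-p}/(p-1)$. ∎

## 4. Example 1: Linear and rotating observations

### 4.1. Linear observations

Let $F(v)_j=\sqrt{\rho_j}\,v_j$. The expected KL error at level $t$ is $\frac12\sum\log(1+t\rho_j)$, summed over the discarded coordinates. For $\rho_j=j^{-p}$, $\tau=r^{-p}$ and $N\ge4r$, this is of order $r^{1-p}$. Corollary 3.4 is therefore sharp up to its logarithmic factor.

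This model also explains the form of our bounds. The matrix $S$ does not depend on $y$, while $\mathrm{TV}(y,P)\to1$ as $y$ grows along a discarded coordinate. Thus no useful bound in terms of $S$ can hold for all data.

Retained directions must also enter the bound. If all $\rho_j$ equal $\rho$, then $y^\perp$ is a valid leading eigenspace of dimension $N-1$. It discards a trace of only $\rho$, but the shift in the posterior mean makes its expected KL error at least $N\rho/(2+2\rho)$.

### 4.2. Posterior versus prior averaging

The data-free bound [8] is half the sum of the trailing eigenvalues of $\bar S=\mathbb ES$. By concavity, $\mathbb E\mathcal D_\tau\le\log\det(I+\bar S/\tau)$, and $\Lambda_n$ is at most the corresponding trailing sum for $\bar S$. Hence the conclusion of Corollary 3.4 also holds when the decay is assumed for $\bar S$.

Our bound can be much smaller than the data-free bound. Let $v=(x,z)\in\mathbb R\times\mathbb R^{2m}$ and
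$$
F(x,z)=\big(m^2x,\ \omega(x)\cdot z\big),\qquad\omega(x)=m^{-1/2}(\cos jx,\sin jx)_{j=1}^m .
$$
The $z$-block of $\bar S$ has trace one. Its operator norm is $O(1/m)$, by Parseval's identity and the boundedness of the wrapped Gaussian density. So the data-free bound at rank $r$ is at least $\frac12-O(r/m)$.

On the other hand, $\omega$ is $m$-Lipschitz. Projecting onto the $x$-axis and $\omega(y_1/m^2)$ shows that $\mathbb E\mathcal T_2\le m^{-2}$. Since $\mathbb E\operatorname{tr}S=O(m^4)$, the choice $\tau=1/m$ gives $\mathbb E\mathcal D_\tau=O(\log m)$. Theorem 3.3 with $n=2$ then certifies an error of $O(m^{-1}\log m)$ with expected dimension $O(\log m)$.

## 5. Example 2: A critical noise level

This example shows that the factor $r$ in Theorem 3.1 and the averaging in Theorem 3.3 are both necessary.

### 5.1. Problem setup

Fix $r\ge2$, put $q=r-1$, and let $m$ be large. Set $M=\lceil\exp(\log^4m)\rceil$ and $L=\sqrt{2\log M}$. A *label* consists of:

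- a signed coordinate vector $w_g\in\mathbb R^m$ for each nonempty set $g\subseteq\{1,\dots,q\}$;
- indices $\pi_1,\dots,\pi_q\in\{1,\dots,M\}$.

The data have $q$ blocks. Block $i$ has one coordinate for each possible value of $\big((w_g)_{g\ni i},\pi_i\big)$. A label thus selects one coordinate vector $f_i$ in each block. Define
$$
F_0=L\sum_if_i,\qquad J_0=\sum_if_i\Big(\sum_{g\ni i}w_g\Big)^* .
$$

Divide $\mathbb R$ into intervals of equal Gaussian mass, one for each label, so that $F_0$ and $J_0$ become step functions of $x\in\mathbb R$. Replace each jump by a convex interpolation, using a fixed smooth profile in the Gaussian quantile variable. Give the transition zones equal masses that sum to $1/m$. The forward model is
$$
F(x,z)=F_0(x)+m^{-1}J_0(x)z,\qquad(x,z)\in\mathbb R\times\mathbb R^m .
\tag{3}
$$
It satisfies Assumption 2.1. Its Jacobian has rank at most $2q+1$, so $\Lambda_{2r}=0$.

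The height $L$ is exactly the detection threshold. Block $i$ reveals $(w_g)_{g\ni i}$ when the noise along $f_i$ is positive, and looks like pure noise when it is negative. A direction $w_g$ therefore stays hidden, and is missed by the LIS, when the noise has the same negative sign in all the observations that respond to it. These noise terms add coherently in the gradient.

### 5.2. Lower bounds

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every $r\ge2$ and $\kappa>0$, model (3) with $m$ sufficiently large satisfies:*

1. *With probability at least $1-2e^{-(r-1)/8}$, the projector $P$ onto the $r$ leading eigenvectors of $S(y)$ has*
$$
\mathrm{TV}(y,P)^2>c\,r\,\mathcal T_r(y)+\kappa\,\rho_{r+1}(y).
$$
2. *For $\tau=m^{-5/2}$, we have $\mathbb E\,\mathrm{KL}(y,P_\tau)\ge c\,r\,\tau\,\mathbb E\mathcal D_\tau$.*

*Proof.* See Appendix D. ∎

By the first statement, the factor $r$ cannot be reduced even if one adds an arbitrary multiple of the largest discarded eigenvalue. By the second, the bound of Theorem 3.3 can fail at a single noise level by a factor of order $r/\log^2r$.

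## 6. Conclusions

The eigenvalues that DILI samplers use to choose their subspace also bound its error. The worst-case cost of choosing the subspace after seeing the data is a factor of its dimension. At most noise levels, the threshold rule attains the linear-Gaussian rate for polynomial spectra, up to logarithms, without any assumption on the strength of the nonlinearity.

Our results concern the exact expected GNH and the update on the complementary subspace. They do not address the Monte Carlo estimation of $S$ or mixing within the LIS. We also do not know whether the factor $\log^2(1+n)$ in Theorem 3.2 is needed.

## Appendix A. Proof of Lemma 2.2

The KL bound is the subspace logarithmic Sobolev inequality for a standard Gaussian prior [5, Corollary 1 in the arXiv version].

For the other bounds we use the rotation argument of Maurey and Pisier [16]. Let $f=d\mu_y/d\mu_0$. Take independent $v,\xi\sim\mu_0$, and let $v_s$ be the proposal (2) with angle $s$. The pair $(v_0,v_\theta)$ is exchangeable, so
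$$
\mathrm{rej}_\theta=\mathbb E\big(f(v_0)-f(v_\theta)\big)_+=\tfrac12\mathbb E|f(v_0)-f(v_\theta)|.
$$
For each $s$, the vectors $v_s\sim\mu_0$ and $dv_s/ds\sim\mathcal N(0,Q)$ are independent. Integrating along the path gives $\mathrm{rej}_\theta\le\frac\theta2\sqrt{2/\pi}\int|Q\nabla f|\,d\mu_0$, which is the stated bound. Finally, $\tilde\mu_{y,P}$ has density $\mathbb E_\xi f(v_{\pi/2})$, so Jensen's inequality gives $\mathrm{TV}\le\mathrm{rej}_{\pi/2}$. ∎

## Appendix B. Proof of Theorem 3.1

Choose a measurable singular value decomposition $J(v)=\sum_j\sqrt{\lambda_j}\,\phi_j\psi_j^*$. Given $v$, the variables $Z_j=\phi_j\cdot e$ are independent standard normals. Define
$$
W_r=\sum_{j\le r}Z_j^2+\frac{\sum_{j>r}\lambda_jZ_j^2}{\sum_{j>r}\lambda_j},
$$
with $0/0=0$. If $P$ has rank $r$, the Eckart–Young theorem gives $\sum_{j>r}\lambda_j\le|JQ|^2$. Therefore
$$
|QJ^*e|\le\Big|QJ^*\sum_{j\le r}Z_j\phi_j\Big|+\Big(\sum_{j>r}\lambda_jZ_j^2\Big)^{1/2}\le|JQ|\sqrt{2W_r}.
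$$
By the Cauchy–Schwarz inequality under the posterior,
$$
\mathbb E\big[|Q\nabla\eta|\mid y\big]^2\le2\operatorname{tr}(QS(y))\;\mathbb E[W_r\mid y].
\tag{B.1}
$$
The last factor does not depend on $P$.

Given $v$, we have $W_r=\sum c_jZ_j^2$ with $0\le c_j\le1$ and $\sum c_j\le r+1$. Since $1-c_j/2\ge2^{-c_j}$, it follows that $\mathbb E\exp(W_r/4)\le2^{(r+1)/2}$. The inequalities of Jensen and Markov give
$$
\mathbb P\Big(\mathbb E[W_r\mid y]>5(r+1+\log\epsilon^{-1})\Big)\le\big(\sqrt2\,e^{-5/4}\big)^{r+1}\epsilon\le2^{-(r+1)}\epsilon .
$$
Sum over $r\ge0$, insert (B.1) into Lemma 2.2, and use $\sqrt{5/\pi}\le4/\pi$. ∎

## Appendix C. Proof of Theorem 3.2

Until the last step we assume that $F$ and $X$ are bounded. All posterior moments below are then smooth in the data, with bounded derivatives, which justifies the integrations by parts.

### C.1. Notation and the bound at a fixed noise level

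Let $y=F+e$, with $e$ an independent standard normal vector. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid y]$, $\tilde F=F-\langle F\rangle$ and $V=\langle\tilde F\tilde F^*\rangle$. Let $\partial_i$ denote differentiation in $y_i$ with $(F,X)$ fixed. For a bounded function $G$ of $(F,X)$, Bayes' formula gives
$$
\partial_i\langle G\rangle=\langle\tilde F_iG\rangle,\qquad
\partial_i\partial_j\langle G\rangle=\langle\tilde F_i\tilde F_jG\rangle-V_{ij}\langle G\rangle .
\tag{C.1}
$$
Put
$$
\Sigma=I+\langle XX^*\rangle,\quad R=\Sigma^{-1},\quad a=R^{1/2}X,\quad T_i=R^{1/2}(\partial_i\Sigma)R^{1/2}.
$$
Note that $\langle aa^*\rangle=I-R\preceq I$.

Let $\mathcal M=\mathbb R^{N\times N_y}$, with the Frobenius inner product. An $N\times N$ matrix acts on $\mathcal M$ by left multiplication; its norm $|\cdot|$ always means its $N\times N$ Frobenius norm. We write $\operatorname{Tr}$ for the trace of an operator on $\mathcal M$. Define the operators
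$$
\mathcal K=\langle X\otimes X\rangle,\qquad K=R^{1/2}\mathcal KR^{1/2}=\langle a\otimes a\rangle,
$$
$$
K_i=R^{1/2}(\partial_i\mathcal K)R^{1/2},\qquad\dot K_i=K_i-\tfrac12(T_iK+KT_i).
$$
Indices $\alpha,\beta$ refer to an orthonormal eigenbasis of $K$, with eigenvalues $k_\alpha\ge0$. Put $w_{\alpha\beta}=2+k_\alpha+k_\beta$ and
$$
d=\operatorname{Tr}K,\qquad\mathcal I=\sum_i|T_i|^2,\qquad\mathcal J=\sum_{i,\alpha,\beta}\frac{(\dot K_i)_{\alpha\beta}^2}{w_{\alpha\beta}} .
$$
We have $d=\operatorname{tr}(I-R)\le\log\det\Sigma$. For a symmetric or antisymmetric $N\times N$ matrix $T$,
$$
\tfrac12\sum_{\alpha,\beta}(k_\alpha+k_\beta)T_{\alpha\beta}^2=\operatorname{Tr}(TKT^*)=\langle|Ta|^2\rangle\le|T|^2 .
\tag{C.2}
$$
Also,
$$
k_\alpha\le n .
\tag{C.3}
$$
Indeed, for fixed $W\in\mathcal M$ the matrix $a^*W$ has rank at most $n$. Hence $\langle(\operatorname{tr}a^*W)^2\rangle\le n\langle|a^*W|^2\rangle\le n|W|^2$.

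In Sections C.2 and C.3 we prove that
$$
\mathbb E|R^{1/2}Xe|^2\le C\,\mathbb E[d+\mathcal I+\mathcal J].
\tag{C.4}
$$

### C.2. Two integrations by parts

Let $U=U(X,y)\in\mathcal M$ be bounded and smooth in $y$, with bounded derivatives and columns $U_j$. Its Gaussian divergence is $\delta U=\sum_j(e_jU_j-\partial_jU_j)$. It satisfies
$$
\mathbb E[\varphi\cdot\delta U]=\sum_j\mathbb E[\partial_j\varphi\cdot U_j],\qquad\partial_j\delta U=U_j+\delta(\partial_jU).
$$
Put
$$
b=R^{1/2}\delta U,\qquad u=R^{1/2}U,\qquad u_{ij}=R^{1/2}\partial_iU_j,\qquad h=\sum_jT_ju_j .
$$
Apply the first rule with $\varphi=R\,\delta U$, and use $\partial_jR=-R^{1/2}T_jR^{1/2}$. Applying that rule again to the term containing $\delta(\partial_jU)$ gives
$$
\mathbb E|b|^2=\mathbb E|u|^2-\mathbb E[h\cdot b]+\sum_{i,j}\mathbb E\big[(u_{ij}-T_iu_j)\cdot u_{ji}\big].
\tag{C.5}
$$

We can also integrate by parts in $-\mathbb E[h\cdot b]=\sum_j\mathbb E[(\partial_jR)U_j\cdot\delta U]$. With $T_{ij}=R^{1/2}(\partial_i\partial_j\Sigma)R^{1/2}$, we have
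$$
\partial_i\partial_jR=R^{1/2}(T_iT_j+T_jT_i-T_{ij})R^{1/2}.
$$
Therefore
$$
-\mathbb E[h\cdot b]=\mathbb E\Big[|h|^2-\sum_{i,j}u_i^*T_{ij}u_j\Big]-\sum_{i,j}\mathbb E\big[(u_{ij}-T_iu_j)\cdot T_ju_i\big].
\tag{C.6}
$$

To bound the first bracket, fix $y$ and regard the $u_j$ as fixed vectors. Put $\hat G=R^{1/2}(I+XX^*)R^{1/2}$ and $\zeta=\sum_j\tilde F_ju_j$. Then $\langle\hat G\rangle=I$, and $h=\langle\hat G\zeta\rangle$ by (C.1). The Cauchy–Schwarz inequality and (C.1) give
$$
|h|^2\le\langle\zeta^*\hat G\zeta\rangle=\sum_{i,j}u_i^*T_{ij}u_j+|uV^{1/2}|^2 .
$$
Combining this with (C.5) and (C.6), we obtain
$$
\mathbb E|b|^2\le\mathbb E|u|^2+\mathbb E|uV^{1/2}|^2+\sum_{i,j}\mathbb E|u_{ij}-T_iu_j|^2 .
\tag{C.7}
$$

### C.3. Splitting according to the spectrum of $K$

We use (C.5) where $K$ is small and (C.7) where it is large. Define
$$
U^{\rm lo}=\Sigma(\Sigma+\mathcal K)^{-1}X,\qquad U^{\rm hi}=X-U^{\rm lo}.
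$$
Then $Xe=\delta U^{\rm lo}+\delta U^{\rm hi}$. With $Z=(I+K)^{-1}$, the normalized fields are $u^{\rm lo}=Za$ and $u^{\rm hi}=KZa$. Their posterior second moments are
$$
\langle u^{\rm lo}\otimes u^{\rm lo}\rangle=KZ^2,\qquad\langle u^{\rm hi}\otimes u^{\rm hi}\rangle=K^3Z^2 .
$$

*Terms common to both parts.* Both second moments are at most $K$. By (C.2), both parts satisfy
$$
\langle|u|^2\rangle\le d,\qquad\sum_{i,j}\langle|T_iu_j|^2\rangle\le\mathcal I .
\tag{C.8}
$$
Differentiating $U^{\rm lo}$ gives
$$
R^{1/2}\partial_iU^{\rm lo}=T_iZa-Z(T_i+K_i)Za=\tfrac12(T_iZ-ZT_i)a-Z\dot K_iZa .
$$
The first term on the right has posterior mean square at most $|T_i|^2$, by (C.2), $ZKZ\preceq K$ and $Z\preceq I$. The second has posterior mean square
$$
\sum_{\alpha,\beta}\frac{k_\beta\,(\dot K_i)_{\alpha\beta}^2}{(1+k_\alpha)^2(1+k_\beta)^2}\le2\sum_{\alpha,\beta}\frac{(\dot K_i)_{\alpha\beta}^2}{w_{\alpha\beta}} .
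$$
Since $\partial_iU^{\rm hi}=-\partial_iU^{\rm lo}$, both parts satisfy
$$
\sum_{i,j}\langle|u_{ij}|^2\rangle\le2\mathcal I+4\mathcal J .
\tag{C.9}
$$

*The low part.* The $l$th entry of $h$ is the inner product of $u^{\rm lo}$ with the matrix whose $(l',j)$ entry is $(T_j)_{ll'}$. The squared norms of these matrices sum to $\mathcal I$. Since $KZ^2\preceq I$, we get $\langle|h|^2\rangle\le\mathcal I$. Insert this, (C.8) and (C.9) into (C.5), and use $|h\cdot b|\le\frac12|h|^2+\frac12|b|^2$. This gives
$$
\mathbb E|R^{1/2}\delta U^{\rm lo}|^2\le C\,\mathbb E[d+\mathcal I+\mathcal J].
$$

*The high part.* By (C.7)–(C.9), it remains to bound $\mathbb E|u^{\rm hi}V^{1/2}|^2$. Put $A=(I+K)^{1/2}-I$. The inequality $\sqrt k(\sqrt{1+k}+1)\le\frac32(1+k)$ shows that $K^3Z^2\preceq\frac94A^2$. Let $(E_\gamma)$ be a fixed orthonormal basis of $\mathcal M$, and set $W_\gamma=AE_\gamma$. Then
$$
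\langle|u^{\rm hi}V^{1/2}|^2\rangle\le\tfrac94\sum_\gamma|W_\gamma V^{1/2}|^2 .
$$
Each $W_\gamma$ depends only on $y$, so $\delta W_\gamma$ and $W_\gamma e$ differ by a function of $y$. The conditional covariance of $e$ given $y$ is $V$. Hence
$$
|W_\gamma V^{1/2}|^2=\operatorname{tr}\operatorname{Cov}(\delta W_\gamma\mid y)\le\langle|\delta W_\gamma|^2\rangle .
$$
Identity (C.5) with the constant weight $I$ in place of $R$ gives $\mathbb E|\delta W|^2\le\mathbb E|W|^2+\sum_i\mathbb E|\partial_iW|^2$. Since $\operatorname{Tr}A^2\le d$, we obtain
$$
\mathbb E|u^{\rm hi}V^{1/2}|^2\le\tfrac94\,\mathbb E\Big[d+\sum_i\operatorname{Tr}\big((\partial_iA)^2\big)\Big].
\tag{C.10}
$$

In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_l$, differentiation of the matrix square root gives
$$
(\partial_iR^{1/2})R^{-1/2}=-\tfrac12T_i+\Omega_i,\qquad
(\Omega_i)_{ll'}=\frac{\sqrt{\sigma_l}-\sqrt{\sigma_{l'}}}{2(\sqrt{\sigma_l}+\sqrt{\sigma_{l'}})}\,(T_i)_{ll'} .
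$$
Thus $\Omega_i$ is antisymmetric, $|\Omega_i|\le|T_i|/2$, and $\partial_iK=\dot K_i+\Omega_iK-K\Omega_i$. Differentiating $(I+A)^2=I+K$ now gives
$$
(\partial_iA)_{\alpha\beta}=\frac{(\dot K_i)_{\alpha\beta}+(k_\beta-k_\alpha)(\Omega_i)_{\alpha\beta}}{\sqrt{1+k_\alpha}+\sqrt{1+k_\beta}} .
$$
The squared denominator is at least $w_{\alpha\beta}$, and $(k_\alpha-k_\beta)^2\le w_{\alpha\beta}(k_\alpha+k_\beta)$. By (C.2),
$$
\sum_i\operatorname{Tr}\big((\partial_iA)^2\big)\le2\mathcal J+\mathcal I .
$$
Together with (C.10), this completes the proof of (C.4).

### C.4. Integration over the noise level

Now let $\langle\cdot\rangle=\mathbb E[\,\cdot\mid Y_t]$. Define $\mathcal K_t,K_t,d_t,\mathcal I_t,\mathcal J_t$ as above, with derivatives taken in $Y_t$. Apply (C.4) to the observation $Y_t/\sqrt t=\sqrt tF+B_t/\sqrt t$. For $t\in[1,2]$ the rescaling changes only the constant, so
$$
\mathbb E|\Sigma_t^{-1/2}XB_t|^2\le C\,\mathbb E[d_t+\mathcal I_t+\mathcal J_t].
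\tag{C.11}
$$

We use the filtering equation [13], which is also the equation of stochastic localization [12]. It states that $\bar B_t=Y_t-\int_0^t\mathbb E[F\mid Y_s]\,ds$ is a Brownian motion in the filtration of $Y$, and that for bounded $G$,
$$
d\langle G\rangle=\sum_i\langle\tilde F_iG\rangle\,d\bar B_{t,i}=\sum_i\partial_i\langle G\rangle\,d\bar B_{t,i}.
$$
In particular, $(\Sigma_t,\mathcal K_t)$ is a bounded martingale. By Itô's formula, $\log\det\Sigma_t$ has drift $-\mathcal I_t/2$. Writing $\Delta=\mathbb E\log\det\Sigma_1$, we conclude that
$$
\mathbb Ed_t\le\Delta\quad(t\ge1),\qquad\int_1^2\mathbb E\mathcal I_t\,dt\le2\Delta .
\tag{C.12}
$$

To bound $\mathcal J_t$, we use a second potential:
$$
\Psi(\Sigma,\mathcal K)=\operatorname{Tr}\psi(\Sigma^{-1/2}\mathcal K\Sigma^{-1/2}),\qquad\psi(k)=(1+k)\log(1+k)-k .
$$
Put $\ell=1+\log(1+n)$. By (C.3), $0\le\Psi\le\ell d$. The drift of $\Psi(\Sigma_t,\mathcal K_t)$ is $\frac12\sum_i\Psi_i''$, where $\Psi_i''$ is the second derivative of $\Psi$ in the direction $(\partial_i\Sigma,\partial_i\mathcal K)$.

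Fix $i$, and write $T=T_i$ and $\dot K=\dot K_i$. Along the line in this direction, $\Psi$ equals $\operatorname{Tr}\psi(K(s))$, where
$$
K(s)=(I+sT)^{-1/2}(K+sK_i)(I+sT)^{-1/2}.
$$
Expanding in $s$ gives $K'(0)=\dot K$ and
$$
K''(0)=\tfrac14(T^2K-2TKT+KT^2)-(T\dot K+\dot KT).
$$
Let $p_\alpha=\psi'(k_\alpha)=\log(1+k_\alpha)$. The formula for the second derivative of a trace function gives
$$
\Psi_i''=\sum_{\alpha,\beta}\Big[\frac{p_\alpha-p_\beta}{k_\alpha-k_\beta}\dot K_{\alpha\beta}^2+\tfrac14(p_\alpha-p_\beta)(k_\alpha-k_\beta)T_{\alpha\beta}^2-(p_\alpha+p_\beta)T_{\alpha\beta}\dot K_{\alpha\beta}\Big],
$$
where the quotient is $\psi''(k_\alpha)$ if $k_\alpha=k_\beta$.

The quotient is at least $2/w_{\alpha\beta}$, because the logarithmic mean is at most the arithmetic mean. The middle term is nonnegative. For the last term, we use $(1+k)\log^2(1+k)\le\ell^2k$ on $[0,n]$ to get
$$
(p_\alpha+p_\beta)|T_{\alpha\beta}\dot K_{\alpha\beta}|
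\le\frac{\dot K_{\alpha\beta}^2}{w_{\alpha\beta}}+\frac{w_{\alpha\beta}}4(p_\alpha+p_\beta)^2T_{\alpha\beta}^2
\le\frac{\dot K_{\alpha\beta}^2}{w_{\alpha\beta}}+2\ell^2(k_\alpha+k_\beta)T_{\alpha\beta}^2 .
$$
Summing and using (C.2), we find that $\sum_i\Psi_i''\ge\mathcal J_t-4\ell^2\mathcal I_t$. Hence, by (C.12),
$$
\int_1^2\mathbb E\mathcal J_t\,dt\le2\,\mathbb E\Psi(\Sigma_2,\mathcal K_2)+8\ell^2\Delta\le10\ell^2\Delta .
$$
With (C.11) and (C.12), this proves the theorem for bounded $(F,X)$.

### C.5. Removing the boundedness assumption

Replace $F$ and $X$ by $F\mathbf 1_{\{|F|\le m\}}$ and $X\mathbf 1_{\{|X|\le m\}}$, and let $m\to\infty$. Almost surely, the observation eventually equals $Y_t$. For fixed $Y_t$, the weight $\exp(Y_t\cdot F-t|F|^2/2)$ in Bayes' formula is bounded in $F$. Dominated convergence therefore gives $\Sigma_t^{(m)}\to\Sigma_t$ almost surely.

Fatou's lemma applies to the left side of the inequality. On the right side, $\log\det\Sigma_1^{(m)}$ is nonnegative and at most $N\log\operatorname{tr}\Sigma_1^{(m)}$, while $\mathbb E\operatorname{tr}\Sigma_1^{(m)}\le N+\mathbb E|X|^2$. These log-determinants are thus uniformly integrable, and their expectations converge. ∎

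## Appendix D. Proof of Theorem 5.1

We fix $q$ and let $m\to\infty$. The symbol $o_P(1)$ denotes convergence to zero in probability, and $\Phi$ is the standard normal distribution function. Note that $|J_0|$ is bounded by a constant depending only on $q$.

We use two elementary facts. An event of probability $o(1)$ has conditional probability $o_P(1)$ given $y$. If two joint laws are within $o(1)$ in total variation, their conditional laws given $y$ are within $o_P(1)$.

### D.1. The posterior

Let $\mathbb P_0$ be the law under which $(x,z)$ follows the prior and $y=L\sum_if_i+e$, where the label is that of the interval containing $x$. It is within $O(1/m)$ of the true law of $(x,z,y)$ in total variation. Under $\mathbb P_0$, the vector $z$ is independent of $(x,y)$, and the residuals $\varepsilon_i=f_i\cdot y-L$ are independent standard normals. Put
$$
\mathcal A=\{i:\varepsilon_i<0\},\qquad\mathcal A'=\{i:\varepsilon_i<-1\}.
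$$

Given $w=(w_g)$, the blocks are independent under $\mathbb P_0$. Let $E$ be either $(-\infty,-1)$ or $[-1,0)$. Restricted to the event $\varepsilon_i\in E$, the law of block $i$ has the following density with respect to pure noise:
$$
\frac1M\sum_{\pi=1}^M\exp(Ly_\pi-L^2/2)\,\mathbf 1\{y_\pi-L\in E\}.
$$
The sum runs over the $M$ coordinates compatible with $w$. Under pure noise, this density has mean $\mathbb P_0(\varepsilon_i\in E)$ and variance at most $M^{-1}\exp(L^2)\Phi(-L)\le1/L$. We may therefore replace the blocks $i\in\mathcal A$ by independent pure noise. This changes the law of $(w,\mathcal A,\mathcal A',y)$ by $o(1)$ in total variation.

With probability $1-o(1)$, every block $i\notin\mathcal A$ has $\varepsilon_i>L^{-1/4}$. The probability that any pure-noise coordinate exceeds $L+L^{-1/4}$ is at most
$$
q\,(2m)^{2^{q-1}}M\exp(-L^2/2-L^{3/4})=o(1),
$$
because $M=\exp(L^2/2)$ and $L^{3/4}\ge\log^{3/2}m$. Thresholding $y$ at $L+L^{-1/4}$ thus recovers $\mathcal A$ and all $w_g$ with $g\not\subseteq\mathcal A$, with probability $1-o(1)$. Call these estimates $\hat{\mathcal A}$ and $\hat w_g$, and put $a=|\hat{\mathcal A}|$.

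It follows that the posterior law of $(w,\mathcal A,\mathcal A')$ is within $o_P(1)$ of the following law $\nu_y$:

- $\mathcal A=\hat{\mathcal A}$, and $w_g=\hat w_g$ for $g\not\subseteq\mathcal A$.
- The *hidden* vectors $w_g$, $g\subseteq\mathcal A$, are independent and uniform.
- Independently of these, $\mathcal A'$ contains each element of $\mathcal A$ independently with probability $p_0=2\Phi(-1)$.

Moreover, $a$ converges in law to $\mathrm{Bin}(q,1/2)$.

### D.2. The spectrum

Consider the span of the $x$-axis and the $q$ vectors $\sum_{g\ni i,\,g\not\subseteq\hat{\mathcal A}}\hat w_g$. It has dimension at most $r$. On its orthogonal complement, $mJ$ is bounded. Outside an event of probability $o(1)$, its nonzero rows there are the restrictions of
$$
s_i=\sum_{g\subseteq\mathcal A,\ g\ni i}w_g,\qquad i\in\mathcal A .
$$
Under $\nu_y$, the matrix $\sum_is_is_i^*$ has mean $a2^{a-1}I_m/m$. The variational principles for eigenvalues give
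$$
m^2\mathcal T_r\le a2^{a-1}+o_P(1),\qquad m^2\rho_{r+1}=o_P(1).
\tag{D.1}
$$
Removing only the $x$-axis shows that $m^2\mathcal T_1\le\sup|J_0|^2$ for all $y$.

### D.3. The error

We claim that there is an absolute constant $c_0>0$ such that any measurable choice of $P(y)$, with rank $o(m)$ uniformly in $y$, satisfies
$$
m^2\,\mathrm{TV}(y,P)^2\ge c_0\,a^22^a-o_P(1).
\tag{D.2}
$$

Let $Q'$ project onto the orthogonal complement of the span of $\operatorname{range}P$ and the $x$-axis. We regard it as a projector on the $z$-space. Put $z'=z-2Q'z$ and $v'=(x,z')$. The reflection $v\mapsto v'$ preserves both $\mu_0$ and $\tilde\mu_{y,P}$. By the triangle inequality,
$$
2\,\mathrm{TV}(y,P)\ge\mathbb E\big[\big(1-\exp(\eta(v;y)-\eta(v';y))\big)_+\mid y\big].
\tag{D.3}
$$
Put $\varepsilon_g=\sum_{i\in g}\varepsilon_i$ and $\chi=Q'\sum_g\varepsilon_gw_g$. Outside the transition zones,
$$
\eta(v';y)-\eta(v;y)=\frac2m\,\chi\cdot z+\frac{|J_0z'|^2-|J_0z|^2}{2m^2}.
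\tag{D.4}
$$
Under $\mathbb P_0$, each of $z$ and $z'$ is standard normal given $(x,y)$. So the last term is $O_P(m^{-2})$, and $\chi\cdot z$ is conditionally normal with variance $|\chi|^2$.

Under $\nu_y$, with probability $1-o(1)$, each hidden $w_g$ is orthogonal to all the other $w_{g'}$. Also, $|w_g-Q'w_g|^2$ has mean $\operatorname{rank}(I_m-Q')/m=o(1)$. Since $\varepsilon_i=O_P(1)$, Bessel's inequality gives
$$
|\chi|^2\ge\sum_{g\subseteq\mathcal A}\varepsilon_g^2-o_P(1)
\ge2^a\Big(\frac12\sum_{i\in\mathcal A}\varepsilon_i\Big)^2-o_P(1)
\ge2^{a-2}|\mathcal A'|^2-o_P(1).
$$
The second step is Jensen's inequality over all subsets of $\mathcal A$. The third uses the fact that all $\varepsilon_i$ with $i\in\mathcal A$ are negative.

For $a\ge1$, the Paley–Zygmund inequality gives $\nu_y(|\mathcal A'|\ge p_0a/2)\ge p_0/8$. Consequently,
$$
\mathbb P\big(\chi\cdot z\ge p_0\,a2^{a/2}/5\ \big|\ y\big)\ge\Phi(-1)\,p_0/8-o_P(1).
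$$
Substituting into (D.3) and (D.4) proves (D.2) for $a\ge1$. For $a=0$ there is nothing to prove.

### D.4. Conclusion

By Hoeffding's inequality, the event $a>q/4$ has probability at least $1-e^{-q/8}-o(1)$. On this event $a\ge\max\{1,r/8\}$. Comparing (D.1) with (D.2) proves the first statement, with $c=c_0/8$.

For the second statement, let $\tau=m^{-5/2}$. The rank of $P_\tau$ is at most $1+\mathcal T_1/\tau=O(\sqrt m)$, so (D.2) applies. The number of labels is $\exp(O(\log^4m))$. By the construction of the transition zones, $\mathbb E|J|^2\le\exp(O(\log^4m))$ as well.

Let $a_\infty\sim\mathrm{Bin}(q,1/2)$. Jensen's inequality, (D.1) and the boundedness of $m^2\mathcal T_r$ give
$$
m^2\tau\,\mathbb E\mathcal D_\tau\le m^2\,\mathbb E\mathcal T_r+\frac r{\sqrt m}\log\Big(1+\frac{\mathbb E|J|^2}\tau\Big)\le\mathbb E\big[a_\infty2^{a_\infty-1}\big]+o(1).
$$
On the other hand, Pinsker's inequality and (D.2) give
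$$
m^2\,\mathbb E\,\mathrm{KL}(y,P_\tau)\ge2c_0\,\mathbb E\big[a_\infty^22^{a_\infty}\big]-o(1)\ge c_0\,q\,\mathbb E\big[a_\infty2^{a_\infty}\big]-o(1).
$$
The last step holds because $a_\infty$ and $a_\infty2^{a_\infty}$ are positively correlated. Since $q\ge r/2$, the second statement follows for large $m$. ∎
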